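\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\MK}{\mathcal{M}_K}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sampc}{\mathsf{sc}}
\newcommand{\scFC}{\mathsf{sc}_{\mathsf{FC}}}
\newcommand{\FC}{\mathsf{FullComp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Partial Matrix Completion without Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

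\begin{document}
\maketitle

\begin{abstract}
Partial matrix completion asks for a large set of entries that can be predicted
accurately from noisy samples with an unknown distribution. Hazan, Kalai, Kanade,
Mohri and Sun gave an efficient algorithm for this problem and analyzed it by
randomized hyperplane rounding. We give a simpler proof of their theorem, for the
same algorithm and the same sample size, with a slightly smaller error. The proof
rests on one observation: the matrix of squared errors, suitably scaled, is itself
one of the matrices that the algorithm's constraints test. It uses only the
Cauchy--Schwarz inequality, a union bound and the identity
$\ip{p}{q}^2=\ip{pp^\top}{qq^\top}$. The same observation leads to a variant of the
algorithm whose sample bound for rank $k$ and error $\eps$ is smaller by a factor
of order $k/\eps^2$.
\end{abstract}

\section{Introduction}

A matrix completion algorithm sees some entries of a low-rank matrix
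$M^\star\in[-1,1]^{m\times n}$ and returns an estimate $\hat M$. If the observed
positions are drawn from a distribution $\mu$, generalization bounds make $\hat M$
accurate on average under $\mu$. They do not tell the learner which predictions to
trust, because $\mu$ is unknown. A recommender, for instance, may be reliable on the
genres a user tends to rate and useless on the others.

\citet{HKKMS} therefore ask the learner to return, along with $\hat M$, a
\emph{confidence matrix} $C\in[0,1]^{m\times n}$ whose \emph{coverage}
$\|C\|_1=\sum_{i,j}C_{ij}$ is large and which satisfies
\begin{equation}\label{eq:goal}
\frac{1}{\|C\|_1}\sum_{i,j}C_{ij}(\hat M_{ij}-M^\star_{ij})^2\le\eps .
\end{equation}
Their main theorem states that an efficient algorithm achieves \eqref{eq:goal} with
coverage at least $1/\max_{i,j}\mu_{ij}$, for every $\mu$.

\paragraph{The challenge in the analysis.}
The algorithm works with a version space $\V$, made up of the bounded matrices of
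max-norm at most $K$ that are small on the sample. To remain tractable, it constrains
only the \emph{signed} average of each $A\in\V$ under $C$. A signed average can be
small through cancellation, whereas \eqref{eq:goal} is an average of squares. The
core of the analysis in \citep{HKKMS} is a comparison of the two: for every
distribution $\nu$ on the entries,
\begin{equation}\label{eq:old}
\sup_{A\in\V}\E_{x\sim\nu}[A_x^2]\le\frac{\pi K}{2}\,\sup_{A\in\V}\E_{x\sim\nu}[A_x].
\end{equation}
Their proof factors an extremal matrix and flips the signs of its factor vectors
according to a random hyperplane. It then expresses the probability that an entry
changes sign as an angle, applies a trigonometric inequality, and extracts a good
outcome by the probabilistic method.

\subsection{Our contribution}

We show that none of these steps is needed. The matrix
\[
Q_{ij}=\frac{(\hat M_{ij}-M^\star_{ij})^2}{4K}
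\]
belongs to $\V$ with high probability. The accuracy guarantee is then one of the
constraints that the algorithm has already imposed. This proves the main theorem of
\citep{HKKMS}, restated below as Theorem~\ref{thm:main}, for arbitrary sampling
distributions and noisy observations. The whole proof is in
Appendices~\ref{app:lemma} and~\ref{app:main}, and it relies on no outside result.

For a concrete case, let $M^\star$ have rank at most $k$ and let $\mu$ be uniform on
an unknown set $U$ of entries. Below, $c_0$ is an absolute constant and
$\eps,\delta\in(0,1)$. Inserting the standard generalization bounds into
Theorem~\ref{thm:main} recovers the explicit bound of \citep{HKKMS}.

\begin{corollary}[Original algorithm, uniform sampling]\label{cor:main}
Given $N\ge c_0\frac{k^2}{\eps^4}\big(k(m+n)+\log\frac1\delta\big)$ observations,
Algorithm~\ref{alg:main} achieves $\|C\|_1\ge|U|$ and \eqref{eq:goal} with
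probability at least $1-\delta$.
\end{corollary}

Since the quantity to be controlled is a linear function of $Q$, it is natural to
measure $Q$ linearly on the sample as well. This gives a second efficient algorithm.

\begin{corollary}[Modified algorithm, uniform sampling]\label{cor:variant}
Given $N\ge c_0\frac{k}{\eps^2}\big(k(m+n)+\log\frac1\delta\big)$ observations,
Algorithm~\ref{alg:variant} achieves $\|C\|_1\ge|U|$ and \eqref{eq:goal} with
probability at least $1-\delta$.
\end{corollary}

In both corollaries $K=\sqrt k$, and $\hat M$ is the constrained least squares
estimate.

\subsection{Related work}

\paragraph{Partial matrix completion.}
The problem, Algorithm~\ref{alg:main} and its guarantee are due to \citet{HKKMS},
whose proof of \eqref{eq:old} adapts the rounding of \citet{GW}. Theirs is the only
earlier proof we know. We keep their short argument for coverage and their use of
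uniform convergence, and we replace their argument for accuracy.

\paragraph{Entrywise squares of the error.}
It is classical that the max-norm is submultiplicative under entrywise products, and
the tensor product proof that we reproduce is the standard one. \citet{HSS} and
\citet{LS} applied this fact to the square of the error matrix in noiseless
completion from deterministic patterns. In particular, Lee and Shraibman bound the
error under any distribution that is close, in the dual of the max-norm, to one
supported on the observations. We borrow the squaring idea from these papers. What
we add is that the rescaled square is also dominated entry by entry by the original
matrix, so it stays in the version space of \citep{HKKMS}. The program of
Section~\ref{sec:variant} combines a constraint of Lee and Shraibman's type with the
coverage objective. Other weighted approaches to nonuniform patterns appear in
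\citep{FNPPW,WWMC}.

\paragraph{Generalization bounds.}
Distribution-free bounds for the max-norm go back to \citet{SS}. As in
\citep{HKKMS}, the main theorem is phrased in terms of abstract sample complexities,
and such bounds serve to evaluate them.

\section{Problem Setup and Preliminaries}

Let $\X=[m]\times[n]$. For a matrix $A\in\mathbb{R}^\X$ and a distribution $\nu$ on
$\X$, write
\[
\E_\nu[A]=\sum_{x\in\X}\nu_xA_x,\qquad \|A\|_\nu^2=\sum_{x\in\X}\nu_xA_x^2 .
\]
A sequence $S\in\X^N$ in the subscript stands for its empirical distribution. A
nonzero confidence matrix $C$ defines the distribution $\nu_C=C/\|C\|_1$, so
\eqref{eq:goal} reads $\|\hat M-M^\star\|_{\nu_C}^2\le\eps$.

\subsection{Max-Norm, Version Space and Generalization}

\paragraph{Max-norm.}
The max-norm $\|A\|_{\max}$ is the minimum of $\max_i\|u_i\|\cdot\max_j\|v_j\|$ over
all representations $A_{ij}=\ip{u_i}{v_j}$ by Euclidean vectors of any finite
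dimension. Fix $K>0$. By rescaling the two families of vectors, $\|A\|_{\max}\le K$
if and only if one can write
\begin{equation}\label{eq:factor}
A_{ij}=\ip{u_i}{v_j}\quad\text{with}\quad \|u_i\|^2\le K,\quad\|v_j\|^2\le K .
\end{equation}
We work with the class $\MK=\{A\in[-1,1]^\X:\|A\|_{\max}\le K\}$.

\paragraph{Version space.}
For $S\in\X^N$ and $\beta>0$, let $\V(\beta,S)=\{A\in\MK:\|A\|_S^2\le\beta\}$.

\begin{definition}[Sample complexity]\label{def:sc}
Let $\sampc(\eta,\delta)$ be the least $N_0$ with the following property. For every
$N\ge N_0$, every distribution $\mu$ on $\X$ and every center $B\in\MK$, a sample
$S\sim\mu^N$ satisfies, with probability at least $1-\delta$,
\[
\sup_{A\in\MK}\Big|\,\|A-B\|_S^2-\|A-B\|_\mu^2\,\Big|\le\eta .
\]
\end{definition}

We have made explicit that the bound holds for all $N\ge N_0$, which is how it is
used in \citep{HKKMS}. That paper also lets the center depend on the sample. This can
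only increase $\sampc$, and we do not need it.

\subsection{Full Completion with Noise}\label{sec:model}

The data $S_{XY}=((x_t,y_t))_{t=1}^N$ are independent draws from a distribution $\D$
on $\X\times[-1,1]$. We assume throughout that $\E[y\mid x]=M^\star_x$ for some
$M^\star\in\MK$. Let $\mu$ be the marginal of $\D$ on $\X$, let
$\mu_{\max}=\max_x\mu_x$, and let $S=(x_1,\dots,x_N)$.

\begin{definition}[Full completion]\label{def:fc}
A procedure $\FC(S_{XY},\eta,\delta)$ with output $\hat M\in\MK$ is a full completion
algorithm with sample complexity $\scFC(\eta,\delta)$ if, for every such $\D$ and
every $N\ge\scFC(\eta,\delta)$, we have $\|\hat M-M^\star\|_\mu^2\le\eta$ with
probability at least $1-\delta$.
\end{definition}

\section{The Efficient Algorithm}\label{sec:main}

The algorithm of \citep{HKKMS} chooses $C$ by the following mathematical program.
\begin{equation}\label{mp:main}
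\boxed{\begin{aligned}
&\text{maximize}&&\|C\|_1\quad\text{over } C\in[0,1]^\X\\
&\text{subject to}&&\E_{\nu_C}[A]\le\gamma\quad\text{for all }A\in\V(\beta,S).
\end{aligned}}
\end{equation}
We read each constraint as $\sum_xC_x(A_x-\gamma)\le0$. The feasible set is then
compact and convex, and it contains $0$. Finding a violated constraint amounts to
maximizing a linear function over $\V(\beta,S)$, which is a semidefinite program in
the Gram matrix of the vectors in \eqref{eq:factor}. Following \citep{HKKMS}, we
state the guarantees for an exact maximizer.

\begin{algorithm}[h!]
\caption{The efficient algorithm of \citep{HKKMS}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\gamma=\eps/(2\pi K)$ and $\beta=\gamma^2/2$.
\STATE Compute $\hat M=\FC(S_{XY},\gamma^2,\delta/3)$.
\STATE Compute a maximizer $C$ of \eqref{mp:main}, and return $(\hat M,C)$.
\end{algorithmic}
\end{algorithm}

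The next statement is the theorem of \citep[Section~4]{HKKMS}, with the error $\eps$
lowered to $2\eps/\pi$.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:model}, let $\eps>0$ and $\delta\in(0,1)$, let
$\FC$ be any full completion algorithm, and suppose that
\[
N\ge\max\Big\{\scFC\Big(\frac{\eps^2}{4\pi^2K^2},\frac\delta3\Big),\
\sampc\Big(\frac{\eps^2}{8\pi^2K^2},\frac\delta3\Big)\Big\}.
\]
With probability at least $1-\delta$, the output of Algorithm~\ref{alg:main}
satisfies
\begin{enumerate}
\item $\|C\|_1\ge1/\mu_{\max}$,
\item $\displaystyle\frac1{\|C\|_1}\sum_{x\in\X}C_x(\hat M_x-M^\star_x)^2
\le\frac{2\eps}{\pi}<\eps$.
\end{enumerate}
\end{theorem}

The proof needs one property of the class $\MK$.

\begin{lemma}[Squaring]\label{lem:square}
Let $A,B\in\MK$ and define $Q_x=(A_x-B_x)^2/(4K)$. Then $Q\in\MK$, and
$0\le Q_x\le|A_x-B_x|/2$ for every $x\in\X$.
\end{lemma}

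\begin{remark}
Taking $B=-A$ shows that $\V(\beta,S)$ is closed under $A\mapsto(A_x^2/K)_{x\in\X}$.
Hence \eqref{eq:old} holds with $K$ in place of $\pi K/2$. We keep the factor $\pi$
in Algorithm~\ref{alg:main} only so that the algorithm is exactly the original one.
\end{remark}

\section{An Algorithm with Fewer Samples}\label{sec:variant}

To bound a mean by $\gamma$, program~\eqref{mp:main} relies on second moments
estimated to accuracy of order $\gamma^2$. This is the source of the $\eps^{-4}$ in
Corollary~\ref{cor:main}. Lemma~\ref{lem:square} lets us compare means with means
instead.
\begin{equation}\label{mp:variant}
\boxed{\begin{aligned}
&\text{maximize}&&\|C\|_1\quad\text{over } C\in[0,1]^\X\\
&\text{subject to}&&\E_{\nu_C}[A]\le\E_S[A]+\eta\quad\text{for all }A\in\MK.
\end{aligned}}
\end{equation}
As before, the constraints become linear in $C$ after multiplication by $\|C\|_1$,
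and separation is a semidefinite program.

\begin{algorithm}[h!]
\caption{Partial completion by comparing means}\label{alg:variant}
\begin{algorithmic}[1]
\STATE Compute $\hat M=\FC(S_{XY},\eps/2,\delta/2)$.
\STATE Compute a maximizer $C$ of \eqref{mp:variant} with $\eta=\eps/(16K)$, and
return $(\hat M,C)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:variant}
There is an absolute constant $c$ such that the following holds in the setting of
Section~\ref{sec:model}. If $\eps>0$, $\delta\in(0,1)$ and
\[
N\ge\max\Big\{\scFC\Big(\frac\eps2,\frac\delta2\Big),\
\frac{cK^2}{\eps^2}\Big(K^2(m+n)+\log\frac2\delta\Big)\Big\},
\]
then with probability at least $1-\delta$ the output of Algorithm~\ref{alg:variant}
satisfies $\|C\|_1\ge1/\mu_{\max}$ and \eqref{eq:goal}.
\end{theorem}

\section{Conclusion}

Linear constraints control the squared loss in partial matrix completion because the
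max-norm version space is closed under rescaled squaring. This fact replaces the
rounding analysis of the efficient algorithm, and it yields a variant whose sample
bound depends on the accuracy as $\eps^{-2}$. The bound of
Corollary~\ref{cor:variant} is still a factor $k$ above that of the inefficient
algorithm of \citep{HKKMS}. We do not know whether this factor can be removed in
polynomial time.

\appendix

\section{Proof of the Main Theorem}

\subsection{Proof of Lemma~\ref{lem:square}}\label{app:lemma}

\begin{proof}
Write $A_{ij}=\ip{u_i}{v_j}$ and $B_{ij}=\ip{u_i'}{v_j'}$ as in \eqref{eq:factor},
and put $D=(A-B)/2$. The concatenated vectors $p_i=(u_i,u_i')/\sqrt2$ and
$q_j=(v_j,-v_j')/\sqrt2$ have squared length at most $K$, and
$D_{ij}=\ip{p_i}{q_j}$. By Cauchy--Schwarz $|D_{ij}|\le K$, so
\[
0\le Q_{ij}=D_{ij}^2/K\le|D_{ij}|\le1 .
\]
Viewing matrices as vectors with the entrywise inner product, we also have
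\[
Q_{ij}=\frac{\ip{p_i}{q_j}^2}{K}
=\Big\langle\frac{p_ip_i^\top}{\sqrt K},\frac{q_jq_j^\top}{\sqrt K}\Big\rangle .
\]
These two vectors have squared lengths $\|p_i\|^4/K\le K$ and $\|q_j\|^4/K\le K$.
Hence $Q\in\MK$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Write $\V=\V(\beta,S)$ and recall that $\gamma^2=2\beta$. Apply
Definition~\ref{def:fc}, and apply Definition~\ref{def:sc} with the centers $M^\star$
and $0$. By a union bound, with probability at least $1-\delta$ we have both
\begin{align}
\|\hat M-M^\star\|_S^2&\le\|\hat M-M^\star\|_\mu^2+\beta\le3\beta,\label{eq:a}\\
\|A\|_\mu^2&\le\|A\|_S^2+\beta\qquad\text{for all }A\in\MK.\label{eq:b}
\end{align}

\emph{Coverage.} For $A\in\V$, Cauchy--Schwarz and \eqref{eq:b} give
$\E_\mu[A]\le\|A\|_\mu\le\sqrt{2\beta}=\gamma$. So the confidence matrix
$\mu/\mu_{\max}$ is feasible for \eqref{mp:main}, and therefore
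$\|C\|_1\ge1/\mu_{\max}$.

\emph{Accuracy.} Let $Q_x=(\hat M_x-M^\star_x)^2/(4K)$. By Lemma~\ref{lem:square} and
\eqref{eq:a}, we have $Q\in\MK$ and
$\|Q\|_S^2\le\frac14\|\hat M-M^\star\|_S^2\le\beta$. Thus $Q\in\V$, and its
constraint in \eqref{mp:main} gives
\[
\|\hat M-M^\star\|_{\nu_C}^2=4K\,\E_{\nu_C}[Q]\le4K\gamma=\frac{2\eps}{\pi}.\qedhere
\]
\end{proof}

\section{Supporting Proofs for the Explicit Sample Bounds}

Nothing in this appendix is used for Theorem~\ref{thm:main}.

\subsection{Uniform Convergence}

We need the bound of \citet{SS} in the following form, and we recall its standard
derivation.

\begin{proposition}\label{prop:gen}
Let $\varphi:[-1,1]^2\to\mathbb{R}$ be continuous and $1$-Lipschitz in its first
argument, with $\varphi(0,y)=0$ for all $y$. With probability at least $1-\delta$,
\[
Z:=\sup_{A\in\MK}\Big|\frac1N\sum_{t=1}^N\varphi(A_{x_t},y_t)-\E_\D\,\varphi(A_x,y)\Big|
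\le10K\sqrt{\frac{m+n}{N}}+\sqrt{\frac{2\log(1/\delta)}{N}} .
\]
\end{proposition}

\begin{proof}
Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. Symmetrization and the
contraction principle \citep[Lemma~6.3 and Theorem~4.12]{LT} each cost a factor $2$,
so
\[
\E Z\le\frac4N\,\E\sup_{A\in\MK}\Big|\sum_t\sigma_tA_{x_t}\Big| .
\]
By Grothendieck's inequality, $\MK$ lies in $2K$ times the convex hull of the
rank-one sign matrices \citep{SS}. There are at most $2^{m+n}$ of these, and they are
closed under negation. The expected maximum of $L$ sums $\sum_t\sigma_ta_t$ with
$a_t=\pm1$ is at most $\sqrt{2N\log L}$ \citep[Section~2.5]{BLM}. Hence
\[
\E Z\le8K\sqrt{\frac{2(m+n)\log2}{N}}\le10K\sqrt{\frac{m+n}{N}} .
\]
Since $|\varphi|\le1$, changing one observation changes $Z$ by at most $2/N$. The
bounded differences inequality \citep[Theorem~6.2]{BLM} gives
$\mathbb{P}(Z>\E Z+s)\le e^{-Ns^2/2}$, and the claim follows.
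\end{proof}

\subsection{Proof of Theorem~\ref{thm:variant}}

\begin{proof}
Apply Definition~\ref{def:fc}, and apply Proposition~\ref{prop:gen} with
$\varphi(a,y)=a$ and failure probability $\delta/2$. If $c$ is large enough, then
with probability at least $1-\delta$,
\[
\|\hat M-M^\star\|_\mu^2\le\eps/2
\qquad\text{and}\qquad
|\E_S[A]-\E_\mu[A]|\le\eta\quad\text{for all }A\in\MK .
\]
The second bound makes $\mu/\mu_{\max}$ feasible for \eqref{mp:variant}, so
$\|C\|_1\ge1/\mu_{\max}$. By Lemma~\ref{lem:square}, the matrix
$Q_x=(\hat M_x-M^\star_x)^2/(4K)$ lies in $\MK$. Therefore
$\E_{\nu_C}[Q]\le\E_S[Q]+\eta\le\E_\mu[Q]+2\eta$. Multiplying by $4K$ gives
\[
\|\hat M-M^\star\|_{\nu_C}^2\le\|\hat M-M^\star\|_\mu^2+8K\eta\le\eps.\qedhere
\]
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:main} and~\ref{cor:variant}}

\begin{proof}
For $A,B\in\MK$, the proof of Lemma~\ref{lem:square} shows that $D=(A-B)/2\in\MK$.
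With $\varphi(a,y)=a^2/2$ we have $(A_x-B_x)^2=8\varphi(D_x,y)$, so the supremum in
Definition~\ref{def:sc} is at most $8Z$.

Next take $\varphi(a,y)=(a^2-2ay)/4$. The least squares estimate $\hat M$ minimizes
the empirical mean of $\varphi(A_x,y)$ over $A\in\MK$. Since $\E[y\mid x]=M^\star_x$,
\[
\tfrac14\|\hat M-M^\star\|_\mu^2
=\E_\D\,\varphi(\hat M_x,y)-\E_\D\,\varphi(M^\star_x,y)\le2Z .
\]
By Proposition~\ref{prop:gen}, both $\sampc(\eta,\delta)$ and the sample complexity
$\scFC(\eta,\delta)$ of least squares are therefore
$O\big(\eta^{-2}(K^2(m+n)+\log(1/\delta))\big)$.

A matrix of rank at most $k$ with entries in $[-1,1]$ has max-norm at most $\sqrt k$
\citep[Lemma~4.2]{LMSS}, and $1/\mu_{\max}=|U|$ when $\mu$ is uniform on $U$.
Substituting $K=\sqrt k$ into Theorems~\ref{thm:main} and~\ref{thm:variant} gives the
two corollaries.
\end{proof}

\end{document}
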